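# HiPPO by Separation of Variables: A Short Proof of the Generalized Projection Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

State space sequence models such as S4 are initialized with HiPPO matrices, which make the state track the coefficients of the input's history in an orthonormal basis. Gu, Johnson, Timalsina, Rudra and Ré derived these matrices from one theorem that allows a general basis, time warp, tilt and moving window. Their proof differentiates under an integral with a discontinuous cutoff, and its applications import several Legendre identities. We give a proof that needs neither. The hypotheses force the projection kernel to factor as $\Phi(t)g(s)$, after which the theorem is the product rule. The Legendre matrices, including the one used by S4, follow from orthonormality and triangularity. The same argument gives short proofs that the finite window systems converge and that the Legendre delay network is a Padé approximant.

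## 1 Introduction

The S4 model [3] processes a sequence with a linear state space model (SSM) whose matrices come from the HiPPO theory of online function approximation [2]. Gu et al. [1] explained what these matrices compute. Their main result [1, Theorem 12, Appendix C.2] builds an SSM whose state is an orthogonal projection of the input. Its best-known consequence is that S4 projects onto exponentially warped Legendre polynomials.

The standard way to prove such a result is to differentiate the projection integral. In [1] this produces four terms, two of them from Dirac masses at the ends of the window. For an infinite window it also exchanges a derivative with an improper integral. The explicit matrices are then read off from known expansions of Legendre derivatives.

This note evaluates the integral first.

- **The general theorem.** The projection coefficients have the closed form
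$$x(t)=\Phi(t)\,\big[G(t)-G(t_0)\big],$$
where $\Phi$ does not depend on the input and $G$ is an antiderivative. The product rule gives the theorem for fixed, infinite and moving windows together (Section 3.1).
- **The S4 matrix.** The matrix is triangular, and orthonormality determines its symmetric part. This fixes every entry using only the definition of the Legendre polynomials (Section 3.2).
- **Finite windows.** Keeping the error term in the theorem gives convergence of the finite-dimensional systems. It also reduces the Padé theorem of [1] to one determinant (Section 3.3).

The whole proof of the main theorem is Appendix B.1. Beyond calculus, it uses only the existence of a fundamental matrix for a linear ODE. The factorization idea is Kalman's [5], and Appendix A credits the other sources.

## 2 Background

### 2.1 State Space Models: Fundamental Matrices and Impulse Responses

An SSM $(A,B)$ maps a scalar input $u$ to a state in $\mathbb R^N$ by
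$$x'(t)=A(t)x(t)+B(t)u(t).$$
Coordinates are indexed from $0$. When $A$ is continuous, there is an invertible matrix function $\Phi$ with $\Phi'=A\Phi$, called a **fundamental matrix**. The state started from rest is the integral of $u(s)$, over $s\le t$, against the **impulse response** $\Phi(t)\Phi(s)^{-1}B(s)$. For constant matrices this equals $e^{\tau A}B$, where $\tau=t-s$.

### 2.2 HiPPO: Orthogonal State Space Models

**Definition 1** (after [1])**.** Let $q(t,s)\in\mathbb R^N$ and $\mu(t,s)\ge0$ satisfy $\int qq^\top\mu\,ds=I$ for each $t$. Put $K=q\mu$. An SSM is an **orthogonal SSM (OSSM)** for the basis $q$ and measure $\mu$ if its state is the vector of projections
$$x(t)=\int_{-\infty}^t K(t,s)u(s)\,ds. \tag{1}$$

Three examples are central. Write $b_n=\sqrt{2n+1}$.

**HiPPO-LegS and HiPPO-LegT.** Let $L=(L_0,\dots,L_{N-1})^\top$ be the orthonormal polynomials on $[0,1]$, with $\deg L_n=n$ and $L_n(1)\ge0$. Both systems have input vector $b$, and
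$$
A^{\rm LegS}_{nk}=-\begin{cases}b_nb_k&k<n\\ n+1&k=n\\ 0&k>n,\end{cases}
\qquad
A^{\rm LegT}_{nk}=-\begin{cases}b_nb_k&k<n\\ (-1)^{n-k}b_nb_k&k\ge n.\end{cases}
$$

**HiPPO-FouT.** For $N=2m+1$ and $1\le j\le m$, let
$$F_0=1,\qquad F_{2j-1}(\tau)=\sqrt2\cos2\pi j\tau,\qquad F_{2j}(\tau)=\sqrt2\sin2\pi j\tau .$$
Then $F'=RF$, where the nonzero entries of $R$ are $R_{2j,2j-1}=-R_{2j-1,2j}=2\pi j$. The FouT system is
$$\big(R-2F(0)F(0)^\top,\ 2F(0)\big).$$
The formula printed in [1] has a matrix index in place of the frequency $j$.

## 3 Generalized HiPPO: Projections as Running Integrals

Section 3.1 states the main theorem. Sections 3.2 and 3.3 treat the three examples. All proofs are in Appendix B.

### 3.1 The General Theorem

Time $t$ ranges over an open interval. The data are those of [1].

- **Basis.** The functions $p=(p_0,\dots,p_{N-1})^\top$ are orthonormal on $[0,1]$ for a weight $\omega$.
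- **Window.** The window is $[t_0,t]$. Its left end $t_0<t$ is either a $C^1$ function of $t$ or a constant. A constant left end may be $-\infty$ and is omitted from the window.
- **Warp.** The function $\sigma(t,\cdot)$ is $C^1$ and rises monotonically from $0$ to $1$ across the window.
- **Tilt.** The function $\chi=1/(\psi(\sigma)\phi(t,s))$ is nonzero.

Put $f=p\,\omega\psi$, and let subscripts $t,s$ denote partial derivatives. The hypotheses of [1] are
$$\sigma_t\,f'(\sigma)=A^0(t)f(\sigma),\qquad \partial_t\sigma_s=c(t)\sigma_s,\qquad \partial_t\phi=d(t)\phi. \tag{2}$$
On the window, the basis, measure and kernel are
$$q=\chi\,p(\sigma),\qquad \mu=\omega(\sigma)\sigma_s\chi^{-2},\qquad K=q\mu=f(\sigma)\,\sigma_s\,\phi .$$
The measure vanishes off the window, so (1) is an integral from $t_0$ to $t$. Define
$$M=A^0+(c+d)I,\qquad B=K(t,t),\qquad D=t_0'\,K(t,t_0).$$
When $t_0$ is constant, every term containing $D$ is read as zero.

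Regularity is left implicit in [1]. We take $M$, $K$ and $u$ to be continuous and the integral (1) to converge absolutely.

**Theorem 1** ([1, Theorem 12], with its error term)**.** *Assume (2). Then $q$ is orthonormal for $\mu$. Given scalars $\bar c,\bar d$ and a vector $w$, put*
$$\tilde A=M-\bar c\,Dw^\top,\qquad \tilde B=B-\bar d\,D,\qquad r(t)=u(t_0)-\bar c\,w^\top x(t)-\bar d\,u(t).$$
*The projections (1) satisfy*
$$x'=\tilde Ax+\tilde Bu-Dr. \tag{3}$$
*Consequently $(\tilde A,\tilde B)$ is an OSSM for $q$ and $\mu$:*

1. *for every $N$ if $t_0$ is constant, in which case $K$ is its impulse response;*
2. *as $N\to\infty$ if $t_0$ moves and $r\to0$.*

The condition $r\to0$ is the reconstruction hypothesis of [1], where $w$ is called $A'$. The limit in part 2 has the meaning established there: the projections satisfy each fixed row of the state equation with an error that tends to zero. Theorem 5 proves a stronger form of convergence for LegT and FouT.

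### 3.2 The S4-LegS Matrix

The LegS matrix represents the operator $h\mapsto-(yh)'$ in the Legendre basis.

**Lemma 2.** *We have $L(1)=b$ and $(yL(y))'=-A^{\rm LegS}L(y)$.*

**Corollary 3** ([1, Corollaries 3.1–3.3])**.** *For $A=A^{\rm LegS}$,*
$$e^{\tau A}b=e^{-\tau}L(e^{-\tau}). \tag{4}$$
*More generally, fix $t_0\ge-\infty$. Let $a$ be differentiable and nondecreasing for $t>t_0$, with $a(t)\to-\infty$ as $t\downarrow t_0$. Put $\sigma=e^{a(s)-a(t)}$. Then $(a'A,a'b)$ is an OSSM with basis $L(\sigma)$ and measure $a'(s)\sigma$ on $(t_0,t]$.*

The two conditions on $a$ say that the measure is nonnegative and has mass one, so they are implicit in [1]. The choice $a(t)=t$ gives S4, and $a(t)=\log t$ gives the original system of [2].

### 3.3 Finite Windows and Delay Networks

Take $t_0=t-1$, $\sigma=1-t+s$ and $\omega=\psi=\phi=1$. Then (2) reduces to $-p'=A^0p$ and $c=d=0$, and we have $B=p(1)$ and $D=p(0)$. Choose $w=D$, $\bar c=1+\lambda$ and $\bar d=-\lambda$, so that
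$$\tilde A=A^0-(1+\lambda)DD^\top,\qquad \tilde B=B+\lambda D. \tag{5}$$

**Corollary 4.** *For $p=L$ and $\lambda=0$, the system (5) is LegT. For $p(y)=F(1-y)$ and $\lambda=1$, it is FouT.*

For either system, define its impulse response, state and output by
$$K^N(\tau)=e^{\tau\tilde A}\tilde B,\qquad \tilde x(t)=\int_0^\infty K^N(\tau)u(t-\tau)\,d\tau,\qquad \tilde u=(1+\lambda)D^\top\tilde x-\lambda u .$$

**Theorem 5** ([1, Proposition 4 and Theorems 6 and 8], with convergence in norm)**.** *For LegT and FouT, as $N\to\infty$:*

1. *$K^N_n(\tau)\to p_n(1-\tau)\mathbf 1_{[0,1]}(\tau)$ in $L^2(0,\infty)$, for each $n$;*
2. *$\tilde u\to u(\cdot-1)$ in $L^2(-\infty,0)$, for each $u\in L^2(-\infty,0)$.*

The feedthrough coefficient for FouT is $-1$. This agrees with the derivation in [1], although Theorem 8 there prints $+1$.

For LegT, the approximation to the delay can be identified at every finite $N$.

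**Theorem 6** ([1, Theorem 9])**.** *The LegT transfer function $H(\zeta)=D^\top(\zeta I-\tilde A)^{-1}B$ is the $[N-1/N]$ Padé approximant of $e^{-\zeta}$.*

### 3.4 Discussion

The original proof of Theorem 1 is already elementary. The gain here is that several of its steps, and the identities its applications import, become unnecessary.

| Step | Proof in [1] | Proof here |
|---|---|---|
| State equation | Differentiation under the integral, with four terms | Product rule on a closed form |
| Ends of the window | Heaviside and Dirac calculus | Values of an antiderivative |
| Infinite window | Exchange of derivative and improper integral | $G(-\infty)$ is a constant |
| LegS and LegT entries | Imported derivative expansions, norms and endpoint values | Triangularity and one integral each |
| Padé property | Four coupled recurrences and continued fractions | One determinant |

We do not revisit the separate results of [1] on Fourier approximation rates, normalization and timescales.

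## 4 Summary: How to Derive a HiPPO

- The basis, warp and tilt hypotheses enter the dynamics only through $\partial_tK=MK$. This equation separates $t$ from $s$.
- After a change of coordinates, the state is a running integral. The vector $B$ adds the newest sample, and $D$ removes the oldest.
- For the Legendre basis, the generator is triangular and orthonormality supplies its entries.
- A finite window system must estimate the sample it removes. The error $r$ of that estimate controls both convergence and the Padé property.

## A Related Work

**HiPPO derivations.** The arguments in [1, 2, 4] differentiate the projection integral. The most compact version we know is that of Mizuguchi and Kim [6]. They state the closure condition as $\partial_tK=MK$ on the window $[0,t]$ and apply the Leibniz rule, assuming the regularity it needs. We solve that equation instead, which avoids differentiating under the integral and covers infinite and moving windows. Tomonaga et al. [8] recover time-invariant LegS from the small-step limit of a discrete construction.

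**Integrating factors.** The link between finite-dimensional linear systems and kernels of the form $\Phi(t)g(s)$ is Kalman's realization criterion [5]. The closest argument in the HiPPO literature is due to Park et al. [7]. They diagonalize the $1/t$ LegS system, solve it with scalar integrating factors, and recognize the solution through a Legendre recurrence. Our proof starts from the projection, treats the general theorem, and needs neither diagonalization nor a recurrence.

**Orthonormal filters.** Orthonormal exponentials and their relation to Legendre polynomials are classical [10, 11]. So is the combination of triangularity with a Lyapunov equation; see [9] for discrete time. Identity (8) below is the normal-plus-low-rank structure used in [3]. There it is observed from the entries of the matrix, whereas here it produces them.

**Delay networks.** LegT originates in the Legendre Memory Unit [12]. Stöckel [13] also derives it by removing a reconstructed sample from a polynomial generator. The Legendre-tau method for delay equations [14] and its connection with Padé approximation [15, 16] are known independently of HiPPO. Our proof of Theorem 5 follows the familiar Lax–Richtmyer pattern of combining stability with consistency on a dense set.

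## B Proof Details

### B.1 General Theory

**Proof of Theorem 1.** Since $qq^\top\mu\,ds=(pp^\top\omega)(\sigma)\,d\sigma$, the substitution $y=\sigma(t,s)$ gives orthonormality.

By (2), the kernel $K=f(\sigma)\sigma_s\phi$ satisfies $\partial_tK=MK$. Let $\Phi$ be a fundamental matrix of $M$. Then $\partial_t(\Phi^{-1}K)=0$, so
$$K(t,s)=\Phi(t)g(s) \tag{6}$$
for a continuous function $g$. Let $G$ be an antiderivative of $gu$. Then
$$x(t)=\Phi(t)\,\big[G(t)-G(t_0)\big].$$
For constant $t_0$, the value $G(t_0)$ is a limit, which is finite because (1) converges. The product rule gives
$$x'=Mx+B\,u(t)-D\,u(t_0). \tag{7}$$
Substituting $u(t_0)=\bar c\,w^\top x+\bar d\,u(t)+r$ yields (3).

If $t_0$ is constant, then $D=0$, and (6) gives $K(t,s)=\Phi(t)\Phi(s)^{-1}B(s)$, the impulse response. If $t_0$ moves, the error in row $n$ is $D_nr$. It tends to zero because $D_n$ does not depend on $N$. ∎

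**Remark (where the hypotheses must hold).** Step (6) uses that, for fixed $s$, the times at which (2) holds form an interval. This is true when (2) is imposed before the cutoff, as written in [1]. It is also true when (2) holds only inside the windows and $t_0$ is monotone.

Equation (7) remains valid if (2) holds only inside the windows and $t_0$ is not monotone. Where $t_0'(t)\ne0$, apply the proof near $t$. Where $t_0'(t)=0$, replace the lower limits in $x(t)$ and $x(t+h)$ by the maximum of $t_0$ between these two times. This costs $o(h)$, and (6) holds on what remains. Hence
$$(\Phi^{-1}x)(t+h)-(\Phi^{-1}x)(t)=\int_t^{t+h}\Phi^{-1}Bu\,ds+o(h),$$
which is (7) with $D(t)=0$.

### B.2 LegS

**Proof of Lemma 2.** On a polynomial of degree $n$, the map $h\mapsto(yh)'$ preserves the degree and multiplies the leading coefficient by $n+1$. Thus $(yL)'=-AL$ for a lower triangular $A$ with $A_{nn}=-(n+1)$. Integrating
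$$(yLL^\top)'=(yL)'L^\top+L\big((yL)'\big)^\top-LL^\top$$
over $[0,1]$ gives
$$L(1)L(1)^\top=-A-A^\top-I. \tag{8}$$
The diagonal entries say $L_n(1)^2=2n+1$. The entries below the diagonal then say $A_{nk}=-b_nb_k$. ∎

**Proof of Corollary 3.** By Lemma 2, the function $k(\tau)=e^{-\tau}L(e^{-\tau})$ satisfies $k'=Ak$ and $k(0)=b$. This proves (4).

The system $(a'A,a'b)$ has fundamental matrix $e^{a(t)A}$. By (4), its impulse response is
$$e^{(a(t)-a(s))A}\,a'(s)\,b=L(\sigma)\cdot a'(s)\sigma,$$
which is the basis times the measure. Orthonormality follows from $a'(s)\sigma\,ds=d\sigma$. This substitution is valid because a monotone, everywhere differentiable function is locally absolutely continuous. ∎

### B.3 Finite Windows

Integrating $(pp^\top)'$ over $[0,1]$ and using $p'=-A^0p$ gives
$$A^0+(A^0)^\top=DD^\top-BB^\top. \tag{9}$$
By (5), it follows that
$$\tilde A+\tilde A^\top=-BB^\top-(1+2\lambda)DD^\top. \tag{10}$$

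#### B.3.1 The LegT and FouT Matrices

**Proof of Corollary 4.** Let $p=L$. The polynomials $L_n(1-y)$ and $(-1)^nL_n(y)$ have the same leading term and are orthogonal to all lower degrees, so they are equal. By Lemma 2, $B_n=b_n$ and $D_n=(-1)^nb_n$.

Differentiation lowers degree, so $A^0$ is strictly lower triangular. By (9), $A^0_{nk}=D_nD_k-B_nB_k$ for $k<n$. Therefore $A^0-DD^\top$ has entries $-B_nB_k$ for $k<n$ and $-D_nD_k$ for $k\ge n$. This is LegT.

For $p(y)=F(1-y)$, we have $A^0=R$ and $B=D=F(0)$, so (5) is FouT. ∎

#### B.3.2 Exponential Inputs

Let $u(t)=e^{\zeta t}$ with $\zeta$ real. Then $x(t)=x(0)e^{\zeta t}$ and $r(t)=\rho\,e^{\zeta t}$, where $\rho=r(0)$. Equation (3) becomes
$$(\zeta I-\tilde A)\,x(0)=\tilde B-D\rho. \tag{11}$$

**Lemma 7.** *For both systems and each fixed $\zeta$, we have $\rho\to0$ as $N\to\infty$. For LegT,*
$$|\rho|\le (N+1)\,|\zeta|^Ne^{|\zeta|}/N!.$$

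**Proof.** For LegT, the functional $u\mapsto r(0)=u(-1)-D^\top x(0)$ vanishes on polynomials of degree less than $N$. Since $|D|=N$, Bessel's inequality bounds it by $(N+1)\sup_{[-1,0]}|u|$. Subtracting the Taylor polynomial of $e^{\zeta t}$ of degree $N-1$ gives the estimate.

For FouT we use Dirichlet's theorem: if $h\in C^1[0,1]$, its Fourier partial sums at $0$ converge to $(h(0)+h(1))/2$. For $h(\tau)=u(-\tau)$, the partial sum is $D^\top x(0)$. Hence $\rho=h(1)+h(0)-2D^\top x(0)\to0$. ∎

#### B.3.3 Convergence

**Proof of Theorem 5.** Write $\|\cdot\|$ for the norm of $L^2(-\infty,0)$.

*Stability.* Let $u$ be continuous with compact support. In both systems,
$$\tilde x'=A^0\tilde x+Bu-D\tilde u,\qquad \tilde u-D^\top\tilde x=\lambda(B^\top\tilde x-u).$$
Since $\lambda\in\{0,1\}$, identity (9) gives
$$(|\tilde x|^2)'=u^2-\tilde u^2-(B^\top\tilde x-u)^2+(\tilde u-D^\top\tilde x)^2\le u^2-\tilde u^2.$$
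Thus $|\tilde x(0)|^2+\|\tilde u\|^2\le\|u\|^2$. It follows that each $K_n^N$ has $L^2$ norm at most $1$, and the inequality extends to all $u\in L^2$. Bessel's inequality also gives $|x(0)|\le\|u\|$.

These bounds are uniform in $N$. So the inputs for which
$$|x(0)-\tilde x(0)|\to0\quad\text{and}\quad\|\tilde u-u(\cdot-1)\|\to0 \tag{12}$$
form a closed subspace of $L^2(-\infty,0)$.

*Consistency.* Let $u=e^{\zeta t}$ with $\zeta>0$. Then $\tilde x(t)=\tilde x(0)e^{\zeta t}$ and $(\zeta I-\tilde A)\tilde x(0)=\tilde B$. By (11), the error $\varepsilon=x(0)-\tilde x(0)$ satisfies $(\zeta I-\tilde A)\varepsilon=-D\rho$. Multiplying by $2\varepsilon^\top$ and using (10) gives
$$2\zeta|\varepsilon|^2+(D^\top\varepsilon+\rho)^2\le\rho^2.$$
By Lemma 7, both $|\varepsilon|$ and $D^\top\varepsilon$ tend to zero. Since
$$u(t-1)-\tilde u(t)=\big(\rho+(1+\lambda)D^\top\varepsilon\big)e^{\zeta t},$$
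this input satisfies (12).

*Density.* If $v\in L^2(-\infty,0)$ is orthogonal to $e^t,e^{2t},\dots$, then $v(\log y)\in L^2(0,1)$ is orthogonal to all polynomials. By the Weierstrass approximation theorem, $v=0$. Hence (12) holds for every $u\in L^2$, which proves part 2.

The first limit in (12) shows that $K^N_n$ converges weakly to $p_n(1-\tau)\mathbf 1_{[0,1]}(\tau)$. This limit has norm $1$ and each $K^N_n$ has norm at most $1$. The convergence is therefore in norm, which proves part 1. ∎

#### B.3.4 The Padé Property

**Proof of Theorem 6.** Multiply (11) by $D^\top(\zeta I-\tilde A)^{-1}$ and use $D^\top x(0)=e^{-\zeta}-\rho$. This gives
$$e^{-\zeta}-H(\zeta)=\rho\,\big(1-D^\top(\zeta I-\tilde A)^{-1}D\big)=\frac{\rho\,\zeta^N}{\det(\zeta I-\tilde A)}. \tag{13}$$
The last step uses $\det(X-DD^\top)=\det X\,(1-D^\top X^{-1}D)$ and the fact that $\tilde A+DD^\top=A^0$ is strictly triangular.

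The denominator is nonzero at $\zeta=0$. Indeed, suppose $\tilde Av=0$ with $v$ real. Then (10) gives $B^\top v=D^\top v=0$. Hence $A^0v=0$, and (9) gives $v^\top A^0=0$. The polynomial $v^\top L$ therefore has zero derivative and vanishes at $1$, so $v=0$.

By Lemma 7, $\rho=O(\zeta^N)$ as $\zeta\to0$, so (13) is $O(\zeta^{2N})$. By Cramer's rule, $H$ is a polynomial of degree at most $N-1$ divided by $\det(\zeta I-\tilde A)$, which has degree $N$. These are the defining properties of the $[N-1/N]$ Padé approximant. ∎
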